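# Polynomial loops of sublinear degree growth are linearizable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $g$ be the body of a loop, given by a polynomial mapping in any number of variables over a field of characteristic zero, and let $P$ be a polynomial. We prove that if $\deg(P\circ g^j)=o(j)$, then the successive values of $P$ satisfy a linear recurrence with constant coefficients. A loop with one body is therefore either linearizable, or its iterates satisfy $\deg g^j\ge cj$ for some $c>0$ and infinitely many $j$. The linear rate is optimal. We obtain the same gap between bounded and linear degree growth for dominant rational self-maps of projective space in characteristic zero.

## 1 Introduction

Invariants of linear loops can be computed by linear algebra. De Oliveira, Bensalem and Prevosto [8] extend this to polynomial loops by storing auxiliary polynomials in new variables until every assignment is linear. They show that the process stops on the solvable loops of [15]. They also observe that it fails on $x:=x^2$, where the required degree doubles at each step.

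Solvability is only a sufficient condition, and doubling is only one way to fail. The loop $(x,y):=(x,xy)$ is not linearizable either, although its degree increases by just one at each step. Can linearization fail more slowly still, with degrees such as $\sqrt j$ or $j/\log j$ after $j$ steps?

We show that in characteristic zero it cannot. Sublinear growth forces the linearization to stop (Theorem 1). This holds for each polynomial separately, whatever the rest of the loop does. The argument extends to loops with division, and shows that no Cremona transformation in characteristic zero has unbounded sublinear degree growth (Theorem 2).

**Outline.** Section 2 fixes notation. Section 3 states the results and explains the method. Section 4 gives its steps and combines them. The proofs of the individual steps are in the appendix.

**State of the art.** Linearizable mappings are the locally finite endomorphisms of Furter and Maubach [11], which are those whose iterates have bounded degree. Amrollahi et al. [2] search for individual polynomials that satisfy linear recurrences in unsolvable loops.

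In two variables the gap follows from the work of Diller and Favre [9] and of Favre and Jonsson [10]. For polynomial mappings in $n$ variables, a dimension count of Urech [17] shows that unbounded degrees satisfy $\max_{i\le j}\deg g^i\ge cj^{1/n}$. For birational maps, Cantat and Xie [6] give a very slowly growing lower bound. They also prove, by $p$-adic methods, that unbounded degrees tend to infinity. Lonjou and Urech [13] obtain linear growth for maps that are not conjugate to pseudo-automorphisms, a hypothesis that excludes all polynomial automorphisms. To our knowledge, growth like $j^{1/2}$ had not been ruled out even for polynomial automorphisms in three variables.

Our proof uses the $p$-adic interpolation of iterates developed by Bell [5], Amerik [1] and Poonen [14]. Its valuation-theoretic part adapts the Hensel lemmas for difference equations of [3,4] and an approximation argument going back to Kaplansky [12].

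## 2 Preliminaries

**Mathematical background.** Throughout, $k$ is a field of characteristic zero. Let $K$ be a finitely generated field over $k$. A *model* of $K$ is a normal, finitely generated $k$-subalgebra with fraction field $K$.

*Valuations* are additive, trivial on $k$, and of any rank. The ring of a valuation $v$ is $O_v$. When $k=\mathbb Q_p$, an *absolute value* $\alpha$ on $K$ is a non-archimedean absolute value $|\cdot|_\alpha$ extending that of $\mathbb Q_p$.

We use standard commutative algebra, in particular strict henselization [16], and two further results.

* **(E)** Every finitely generated domain of characteristic zero embeds in $\mathbb Z_p$ for some prime $p$ [7].
* **(H)** Let $X$ be a geometrically irreducible variety over $\mathbb F_p$, let $V\subset X$ be open and nonempty, and let $f:V\to X$ be a dominant $\mathbb F_p$-morphism. Then $f$ sends some geometric point of $V$ to one of its Frobenius conjugates. In particular, $f$ fixes a closed point of $V$. This is due to Hrushovski; see [18, Theorem 0.1].

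**Programming model.** We study loops `while (*) do X := g(X) done`, where $X=(x_1,\dots,x_n)$ and $g\in k[X]^n$. The initial state is arbitrary. We write $g^j$ for the $j$-th iterate and set $\deg 0=0$.

**Definition 1.** A polynomial $P$ is *linearizable* for $g$ if it lies in a finite-dimensional subspace of $k[X]$ that is stable under $Q\mapsto Q\circ g$. The loop is *linearizable* if all its variables are.

For loops, this is the notion of [8] with no restriction on the degree of the auxiliary polynomials. A basis of the subspace supplies the new variables.

## 3 Overview of our approach

**The gap.** Consider two loops.

```
L1: while (*) do
      (x,y) := (x + y - x*x, y - x*x + (x + y - x*x)^2)
    done

L2: while (*) do
      (x,y) := (x, x*y)
    done
```

Neither is solvable. In L1 the quantity $s=y-x^2$ is conserved, and the state after $j$ steps is $(x+js,\ s+(x+js)^2)$. The polynomials $x,s,x^2,xs,s^2$ linearize this loop. In L2 the state after $j$ steps is $(x,x^jy)$, of degree $j+1$. Thus L2 shows that $o(j)$ cannot be replaced by $O(j)$ in the following theorem.

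**Theorem 1.** *Let $g$ be a polynomial mapping over a field of characteristic zero, and let $P$ be a polynomial. The following are equivalent:*

1. *$P$ is linearizable for $g$;*
2. *$\deg(P\circ g^j)$ is bounded;*
3. *$\deg(P\circ g^j)=o(j)$.*

*In particular, either the loop is linearizable or $\limsup_j \deg(g^j)/j>0$.*

**Steps of the proof.**

1. Sublinear growth makes the run a $p$-adic analytic function of time, however large the initial state is. The size of the whole run is then controlled by its first $\ell$ steps, where $\ell$ depends on the initial state.
2. If $\ell$ were unbounded, the states at a generic time would converge to a valuation preserved by the loop.
3. For such a valuation, all the suitably normalized iterates of $P$ lie in one finitely generated subring of the valuation ring. The maximum principle on that subring bounds $\ell$.

A uniform bound on $\ell$ then bounds the degrees.

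**Extension to division.** The degree of a rational self-map of $\mathbb P^n$ is the common degree of coprime homogeneous polynomials defining it.

**Theorem 2.** *Let $g$ be a dominant rational self-map of $\mathbb P^n$ over a field of characteristic zero. If $\deg g^j=o(j)$, then $\deg g^j$ is bounded.*

## 4 Linearization of slow loops

### 4.1 Slow systems

The proof is an induction that passes to residue fields, so we need a setting slightly more general than loops.

**Definition 2.** A sequence $(f_j)$ is *slow in* a $k$-algebra $B$ if there are $b_1,\dots,b_s\in B$ such that $f_j$ is a polynomial over $k$ in $b_1,\dots,b_s$ of degree $o(j)$.

Slowness depends very little on the algebra.

**Property 1.** *Let $B$ be a model of $K$ and $\mathfrak p$ a prime ideal of $B$, possibly zero. Let $(f_j)$ be a sequence in $B_{\mathfrak p}$ that is slow in some extension field of $K$. Then it is slow in $B[1/h]$ for some $h\in B\setminus\mathfrak p$.*

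**Definition 3.** A *system* $(K,\sigma,a)$ consists of a finitely generated field $K$ over $k$, a $k$-endomorphism $\sigma$ of $K$, and $a\in K^*$. We put
$$Tf=a\,\sigma(f),\qquad u_j=T^j1,\qquad q_j=(T-1)^j1 .$$
The system is *slow* if $(u_j)$ is slow in $K$. It is *finite* if the $u_j$ span a finite-dimensional space over $k$.

We have
$$u_{i+j}=u_i\,\sigma^i(u_j),\qquad u_i=\sum_j\binom ij q_j. \tag{1}$$
For $f\ne0$, the system $(K,\sigma,Tf/f)$ has the sequence $T^jf/f$. The $N$-th *power* of a system is $(K,\sigma^N,u_N)$, and it has the sequence $u_{Nj}$.

**Theorem 3.** *Every slow system in characteristic zero is finite.*

This implies Theorem 1, where only $3\Rightarrow1$ needs proof. The kernels of the maps $Q\mapsto Q\circ g^j$ form an increasing chain of prime ideals. It stabilizes at some index $s$, with value $I$. Composition with $g$ is injective on $k[X]/I$, so it induces an endomorphism $\sigma$ of the fraction field $K$.

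If $P\in I$, then $P\circ g^s=0$. Otherwise $(K,\sigma,\sigma P/P)$ is slow, and Theorem 3 gives a nontrivial relation $\sum c_j\,P\circ g^j\in I$. Composing with $g^s$ gives a linear recurrence for $P\circ g^j$.

### 4.2 Interpolation of the run

Call a slow system *prepared* if $k=\mathbb Q_p$, if $K=k(u_1,u_2,\dots)$, and if
$$|q_j|_\alpha=O(p^{-2j}),\qquad |\xi q_j|_\alpha=O(p^{-2j}) \tag{2}$$
for every absolute value $\alpha$ and every $k$-derivation $\xi$ of $K$. The implied constants may depend on $\alpha$ and $\xi$.

**Property 2.** *For every slow system there is a prepared system, of no larger transcendence degree, whose finiteness implies that of the first.*

Fix a prepared system of transcendence degree $n\ge1$, and put $m=n+1$. We have $k(u_1,\dots,u_i)=k(a,\dots,\sigma^{i-1}a)$. Once one $\sigma^ia$ is algebraic over its predecessors, so are all later ones. Hence $u_1,\dots,u_n$ is a transcendence basis.

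Write $\mathbf u=(u_0,\dots,u_m)$. Homogenizing the irreducible relation among $u_1,\dots,u_m$ gives a homogeneous $F\in k[X_0,\dots,X_m]$ with
$$F(\mathbf u)=0,\qquad \partial_mF(\mathbf u)\ne0 .$$

**Property 3.** *For every absolute value $\alpha$ there are an integer $\ell=\ell(\alpha)\ge0$ and an absolute value $\beta=\beta(\alpha)$ such that:*

1. *$|u_j|_\alpha\le p^{\ell}\max_{i\le\ell}|u_i|_\alpha$ for all $j$;*
2. *$|q_\ell|_\beta\ge p^{-\ell}$;*
3. *$|a|_\beta=1$, $|\sigma f|_\beta=|f|_\beta$ for all $f\in K$, and $|\partial_iF(\mathbf u)|_\beta\le|\partial_mF(\mathbf u)|_\beta$ for all $i$.*

Informally, $\alpha$ describes an initial state and $\beta$ describes the same run at a generic time.

### 4.3 Stable valuations

**Definition 4.** A valuation $v$ of $K$ is *stable* if $v(a)=0$, $v\circ\sigma=v$, and $v(\partial_iF(\mathbf u))\ge v(\partial_mF(\mathbf u))$ for all $i$.

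For a stable valuation, each $u_j$ lies in $O_v$. The difficulty is to put all of them in a single finitely generated subring.

**Property 4.** *Let $v$ be stable of rank one, and let $f\neq0$ be a linear combination of the $u_j$. Then $(T^jf/f)$ is slow in some model $B\subset O_v$.*

The residues of this sequence form a slow system of smaller transcendence degree. This is where the induction applies.

**Property 5.** *Assume Theorem 3 in transcendence degree less than $n$. For every stable valuation $v$, some model $B\subset O_v$ contains all the $u_j$.*

### 4.4 Bounding the degrees

We prove Theorem 3 by induction on the transcendence degree $n$. If $n=0$, then $K$ itself is finite-dimensional. For $n\ge1$ we may assume that the system is prepared.

**A maximum principle.** Let $B$ be a model. By Noether normalization it is finite over a polynomial ring $k[z_1,\dots,z_n]$. Let $|\cdot|_\rho$ be the Gauss absolute value of radius $\rho$ on $k(z)$, and let $\mathcal E_\rho$ be the finite set of its extensions to $K$.

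The characteristic polynomial $Y^e+\sum c_iY^{e-i}$ of $f\in B$ has coefficients in $k[z]$. So if $|z_1|_\beta,\dots,|z_n|_\beta\le\rho$, then
$$|f|_\beta\le\max_i|c_i|_\beta^{1/i}\le\max_i|c_i|_\rho^{1/i}=\max_{\alpha\in\mathcal E_\rho}|f|_\alpha. \tag{3}$$

**The integers $\ell(\alpha)$ are bounded.** Suppose that $\ell_s=\ell(\alpha_s)\to\infty$, and put $\beta_s=\beta(\alpha_s)$. Fix a nonprincipal ultrafilter on the indices $s$.

The elements $f\in K$ for which $|f|_{\beta_s}$ is bounded on some member of the ultrafilter form a valuation ring containing $k$. Its valuation $v$ is stable by Property 3(3). Take $B\subset O_v$ from Property 5, so that every $q_j$ lies in $B$.

There is $\rho$ such that $|z_1|_{\beta_s},\dots,|z_n|_{\beta_s}\le\rho$ for infinitely many $s$. By (2) and (3), a single constant $C$ satisfies $|q_j|_{\beta_s}\le Cp^{-2j}$ for these $s$ and all $j$. Property 3(2) now gives $p^{-\ell_s}\le Cp^{-2\ell_s}$, a contradiction.

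**The system is finite.** By Property 1, some model $B$ contains all the $u_j$. Choose $z$ as above, and a basis $\theta_1,\dots,\theta_e\in B$ of $K$ over $k(z)$. By the last equality in (3), $\max_{\alpha\in\mathcal E_\rho}|f|_\alpha$ grows at most polynomially in $\rho$ for each fixed $f\in B$.

Since $\ell$ is bounded, Property 3(1) gives constants $C,c$ with
$$|u_j\theta_i|_\alpha\le C\rho^c\qquad\text{for all } i,j,\ \text{all }\rho\ge1\text{ and all }\alpha\in\mathcal E_\rho .$$
The polynomials $\mathrm{Tr}(u_j\theta_i)\in k[z]$ therefore have degree at most $c$. The map $f\mapsto(\mathrm{Tr}(f\theta_i))_i$ is linear and injective, so the $u_j$ span a finite-dimensional space. ∎

### 4.5 Extension of the method

When $g$ involves division, its iterates acquire new denominators, so their coordinates need not form slow sequences. The factor $a$ in Definition 3 removes this obstacle. Under the hypothesis of Theorem 2, the common denominators along an arithmetic progression of times are given by a sequence $T^j1$, up to powers of finitely many fixed polynomials. Theorem 3 then applies to numerators and denominators separately. The appendix gives the details.

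## 5 Conclusion and future work

In characteristic zero, the linearization of a polynomial along a loop either stops or requires degrees that grow linearly along a subsequence. The same gap between bounded and linear growth holds for dominant rational maps of projective space.

Our lower bound holds for infinitely many $j$, and the proof gives no value for the constant $c$. We do not know whether the bound holds for all large $j$, or whether $c$ can be taken to depend only on the number of variables. We have not treated loops with several bodies or fields of positive characteristic.

## 6 Appendix

### Change of model: proof of Property 1

Let $(f_j)$ be slow with generators $b_1,\dots,b_s$. By generic freeness, there is a nonzero $h_0\in B$ such that $B[1/h_0][b_1,\dots,b_s]$ is free over $B[1/h_0]$. By faithful flatness, its intersection with $K$ is $B[1/h_0]$.

Hence only finitely many height-one primes of $B$ occur as poles of the $f_j$. None is contained in $\mathfrak p$. Choose $h\notin\mathfrak p$ lying in all of them. By normality, $f_j\in B[1/h]$.

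Let $Y$ be the normalization of a projective closure of $\operatorname{Spec}B[1/h]$, and let $H$ be the pullback of the hyperplane at infinity. The valuation of each component of $H$ extends to a real valuation of $K(b_1,\dots,b_s)$. So $f_j$ has poles of order $o(j)$, that is, $f_j\in H^0(Y,e_jH)$ with $e_j=o(j)$.

Since $H$ is ample, $\bigoplus_eH^0(Y,eH)$ is a finitely generated algebra. Its homogeneous generators are elements of $B[1/h]$, and $f_j$ has degree at most $e_j+1$ in them. ∎

### Preparation: proof of Property 2

If a power of a system is finite, so is the system, because a relation $\varphi(T^N)1=0$ is a linear recurrence for $(u_j)$. The algebraic closure of $k$ in $K$ is finite over $k$ and is fixed by a power of $\sigma$. We may therefore take it as the base field.

Write $K=k(x)(\theta)$, where $x=(x_1,\dots,x_n)$ is a transcendence basis and the minimal polynomial $E\in k[x][Y]$ of $\theta$ is monic. It is absolutely irreducible. By Property 1, $(u_j)$ is slow in $k[x,1/h][\theta]$ for some nonzero multiple $h\in k[x]$ of the discriminant of $E$. Thus both $u_j$ and $q_j$ have the form
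$$h^{-e}\sum_{i<\deg_YE}P_i(x)\,\theta^i,\qquad e=o(j),\quad \deg P_i=o(j). \tag{4}$$

*Reduction modulo $p$.* The determinant $J=\det(\partial\sigma x_i/\partial x_l)$ is nonzero. Choose a nonzero multiple $h_1\in k[x]$ of $h$ such that $\sigma x_i$, $\sigma\theta$, $1/\sigma h$, $a^{\pm1}$ and $J^{\pm1}$ lie in $k[x,1/h_1][\theta]$.

These data are defined over a finitely generated ring $A\subset k$. By the Bertini–Noether theorem, after inverting an element of $A$, the polynomial $E$ stays absolutely irreducible and $h_1$ stays nonzero modulo every maximal ideal. Embed $A$ in $\mathbb Z_p$ by (E). Descending to $\operatorname{Frac}A$ and extending to $\mathbb Q_p$ preserves (4) and linear dependence. So we may assume $k=\mathbb Q_p$.

Now $\sigma$ defines an étale morphism
$$\operatorname{Spec}\mathbb Z_p[x,1/h_1][\theta]\longrightarrow\operatorname{Spec}\mathbb Z_p[x,1/h][\theta].$$
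By (H) it fixes a closed point of the special fibre. Let $(R,\mathfrak n)$ be the regular local ring of that point.

The map $\sigma$ is bijective on the finite field $R/\mathfrak n$, and $\sigma(\mathfrak n)$ generates $\mathfrak n$. It therefore permutes the finite ring $R/\mathfrak n^4$. Passing to a power of the system, we may assume that it acts trivially on this ring and that $a\equiv1\pmod{\mathfrak n^3}$. Then, for all $i\ge0$,
$$(\sigma-1)\mathfrak n^i\subset\mathfrak n^{i+3},\qquad (T-1)\mathfrak n^i\subset\mathfrak n^{i+3}. \tag{5}$$
In particular $q_j\in\mathfrak n^{3j}$.

*Size of the coefficients.* If $q_j\ne0$, write (4) as $q_j=p^{c}h^{-e}Q$, where the coefficients of $Q=\sum P_i\theta^i$ lie in $\mathbb Z_p$ and are not all divisible by $p$.

The reduction of $Q$ is nonzero and divides its norm. That norm is a nonzero element of $\mathbb F_p[x]$ of degree $o(j)$. Since $R/p$ is a localization of an étale $\mathbb F_p[x]$-algebra, it follows that $\operatorname{ord}_{\mathfrak n}Q=o(j)$. Also $\operatorname{ord}_{\mathfrak n}p=1$, so $c\ge3j-o(j)$.

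Thus $q_j$ is a polynomial of degree $o(j)$ in $x,\theta,1/h$, with coefficients of size at most $p^{-3j+o(j)}$. This gives (2) for every $\alpha$ and $\xi$.

Finally, replace $K$ by its $\sigma$-stable subfield $k(u_1,u_2,\dots)$. The system stays slow by Property 1. The estimates (2) persist, because absolute values and derivations of the subfield extend to $K$. ∎

### Interpolation: proof of Property 3

Let $K_\alpha$ be the completion of $K$. Let $K_\alpha\langle t\rangle$ be the ring of power series whose coefficients tend to zero, with its multiplicative Gauss norm $\|\cdot\|$. The shift $\tau:t\mapsto t+1$ is an isometry.

The polynomials $j!\binom tj$ form an orthonormal basis, and $|j!|\ge p^{-j}$. By (1) and (2), the series
$$U(t)=\sum_jq_j\binom tj$$
converges and satisfies $U(i)=u_i$ for $i\in\mathbb N$. Choose $\ell$ with $\|U\|=|q_\ell|_\alpha/|\ell!|$. Then
$$|u_j|_\alpha\le\|U\|\le p^\ell|q_\ell|_\alpha\le p^\ell\max_{i\le\ell}|u_i|_\alpha,$$
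which is item 1.

For a homogeneous polynomial $G$ over $k$, the value of $G(U,\tau U,\dots)$ at $t=i$ is $u_i^{\deg G}\sigma^i\big(G(u_0,u_1,\dots)\big)$. A series vanishing on $\mathbb N$ is zero. Hence $G(U,\tau U,\dots)=0$ exactly when $G(u_0,u_1,\dots)=0$.

It follows that $u_j\mapsto\tau^jU/U$ defines a $k$-embedding $\iota$ of $K$ in the fraction field of $K_\alpha\langle t\rangle$, with $\iota\sigma=\tau\iota$. Put $|f|_\beta=\|\iota f\|$. This absolute value is $\sigma$-invariant, and $|a|_\beta=1$.

We have $\iota q_\ell=(\tau-1)^\ell U/U$, and the numerator takes the value $q_\ell$ at $t=0$. So $|q_\ell|_\beta\ge|\ell!|\ge p^{-\ell}$, which is item 2.

It remains to bound the derivatives of $F$. Put $s_0=U$. For $1\le l\le n$ put $s_l=\sum_j(\partial q_j/\partial u_l)\binom tj$, which converges by (2). Apply Euler's identity and the derivations $\partial/\partial u_l$ to the relations $F(u_j,\dots,u_{j+m})=0$. This shows that every $s_l$ is killed by the operator
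$$\Lambda=\sum_{i=0}^m\partial_iF(U,\dots,\tau^mU)\,\tau^i .$$
The determinant of $(\tau^is_l)_{0\le i,l\le n}$ equals $1$ at $t=0$. So these $m$ solutions are linearly independent over the fixed field of $\tau$.

Divide $\Lambda$ on the right by $\tau-b$, where $b=\tau s_0/s_0$. The remainder is zero, and the quotient has the $m-1$ independent solutions $(\tau-b)s_l$. By induction, $\Lambda$ is its leading coefficient times a product of factors $\tau-b$ with $\|b\|=1$. Its leading coefficient therefore has the largest norm. This completes item 3. ∎

### Good elements

Let $v$ be a stable valuation of $K$. An *enlargement* is the strict henselization $L$ of a field $K(\eta_1,\dots,\eta_s)$ with its Gauss valuation, together with an extension of $\sigma$ to $L$ that preserves $v$. We write $(O,\mathfrak m)$ for its valuation ring.

Any valued embedding into a strictly henselian field extends to the strict henselization of its source. This gives a first enlargement from $K(w)$ with $\sigma w=aw$. All our enlargements will contain this one.

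For a polynomial $G(X_0,\dots,X_l)$, write $G[y]=G(y,\sigma y,\dots,\sigma^ly)$. Since $\sigma^jw=u_jw$, every $y=\sigma^sw$ is a unit satisfying
$$F[y]=0,\qquad \partial_mF[y]\ne0,\qquad v(\partial_iF[y])\ge v(\partial_mF[y])\ \text{ for all } i. \tag{6}$$

For a model $B\subset O_v$, put $\mathfrak p=B\cap\mathfrak m$. Let $R_B$ be the strict henselization of $B[\eta]_{\mathfrak pB[\eta]}$, taken compatibly with that of $L$. It is a Noetherian normal local domain. It is algebraic over $B[\eta]$, so its natural local homomorphism to $O$ is injective.

Strict henselization commutes with filtered colimits, so the rings $R_B$ form a directed family with union $O$. Faithful flatness gives
$$R_B\cap K=B_{\mathfrak p}. \tag{7}$$

Call $y\in O$ *good* if all the $\sigma^jy$ lie in a single $R_B$. Good elements form a $\sigma$-stable $k$-algebra, and they remain good in further enlargements. If $\sigma^sy$ is good, so is $y$.

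**Lemma 1.**

1. *If $y\ne0$ is good, all the $\sigma^jy/y$ are units of a single $R_B$.*
2. *A quotient of good elements is good if it lies in $O$.*
3. *Suppose that $G(X_0,\dots,X_l)$ has good coefficients, $z\in O$, $G[z]=0$, and $\partial_lG[z]$ is a unit. Then $z$ is good.*

*Proof.* (1) By Noetherianity, the ideal of $R_B$ generated by all the $\sigma^jy$ is generated by those with $j\le N$, for some $N$. Enlarge $B$ so that $\sigma^jy/y\in R_B$ for $j\le N$. The same then holds for every $j$. These elements have valuation zero, so they are units of $R_B$.

(2) Use (1) and the identity $\sigma^j(y/z)=(y/z)(\sigma^jy/y)(\sigma^jz/z)^{-1}$.

(3) Take $R_B$ containing $z,\dots,\sigma^{l-1}z$ and the orbits of the coefficients. Apply $\sigma^j$ to the equation. Inductively, $\sigma^{j+l}z$ is a root of a polynomial over $R_B$, and this root is simple modulo $\mathfrak m$. It lies in $R_B$ because $R_B$ is strictly henselian. ∎

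**Lemma 2.** *Let $G\in O[X_0,\dots,X_l]$ and $b\in O$. Suppose that $G[b]\in\mathfrak m$ and that $\partial_0G[b]$ and $\partial_lG[b]$ are units. Then a further enlargement contains $z$ with $G[z]=0$ and $v(z-b)\ge v(G[b])$.*

*Proof.* We may assume $\varepsilon=G[b]\ne0$. The polynomial
$$\tilde G(Y)=\varepsilon^{-1}\,G\big(b+\varepsilon Y_0,\ \dots,\ \sigma^lb+\sigma^l(\varepsilon)Y_l\big)$$
has coefficients in $O$. Modulo $\mathfrak m$ it is $1+\sum c_iY_i$, with $c_0c_l\ne0$.

Adjoin Gauss variables $\eta_0,\dots,\eta_{l-1}$ to $L$, and take the strict henselization $L'$. Hensel's lemma gives an integral $\eta_l\in L'$ with $\tilde G(\eta_0,\dots,\eta_l)=0$.

Since $c_0\neq0$, the residues of $\eta_1,\dots,\eta_l$ are algebraically independent over the residue field of $L$. So setting $\sigma\eta_i=\eta_{i+1}$ for $i<l$ preserves the valuation, and $\sigma$ extends to $L'$. Take $z=b+\varepsilon\eta_0$. ∎

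**Lemma 3.** *Let $y\in O$ satisfy (6). If some good $b$ has $v(y-b)>v(\partial_mF[y])$, then $y$ is good.*

*Proof.* Put $S=\partial_mF[b]$. Then $v(S)=v(\partial_mF[y])$, and $v(\partial_iF[b])\ge v(S)$ for all $i$. Write $y=b+Sz$ with $z\in\mathfrak m$, and put
$$G(X)=S^{-2}F\big(b+SX_0,\ \dots,\ \sigma^mb+\sigma^m(S)X_m\big).$$
The nonconstant coefficients of $G$ lie in $O$. So does the constant one, since $G[z]=0$. All are good by Lemma 1(2). The coefficient of $X_m$ is a unit and $z\in\mathfrak m$, so $\partial_mG[z]$ is a unit. By Lemma 1(3), $z$ is good, and hence so is $y$. ∎

### Rank one: proof of Property 4

Regard $v$ as real-valued. Let $\gamma^*$ be the supremum of $v(\sigma^sw-b)$, over all $s\ge0$ and all good $b$ in all enlargements. We show that $\gamma^*=\infty$. Suppose that it is finite.

*Step 1: the supremum is attained.* For $y=\sigma^sw$, expand
$$F(y+X_0,\dots,\sigma^my+X_m)=\sum_\mu F_\mu X^\mu .$$
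The values $v(F_\mu)$ do not depend on $s$, and $F_0=0$. Among the multi-indices minimizing $v(F_\mu)+|\mu|\gamma^*$, choose $\nu$ with $|\nu|$ maximal. Put $\lambda=v(F_\nu)$.

Choose $\nu'\le\nu$ with $|\nu'|=|\nu|-1$, and let $G=\partial^{\nu'}F$. The corresponding Taylor coefficient $G_\mu$ is a positive integer multiple of $F_{\nu'+\mu}$. Hence
$$v(G_\mu)+|\mu|\gamma^*\ge\lambda+\gamma^*,$$
with strict inequality when $|\mu|\ge2$. Let $e_i$ be the unit multi-indices, and let $I$ be the nonempty set of $i$ with $v(G_{e_i})=\lambda$.

Choose $s$ and a good $b$, and put $h=y-b$ and $\gamma=v(h)$. We take $\gamma$ so close to $\gamma^*$ that
$$v(G_\mu)+|\mu|\gamma>\lambda+\gamma^*\qquad\text{for all }\mu\notin\{0\}\cup\{e_i:i\in I\}.$$
If $\gamma=\gamma^*$ we are done, so assume $\gamma<\gamma^*$.

For $i\in I$, the good element $c_i=\partial_iG[b]$ satisfies $v(c_i-G_{e_i})>\lambda+\gamma^*-\gamma$. In particular $v(c_i)=\lambda$. Expanding $G[b]=G[y-h]$ now gives
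$$v\Big(G[b]+\sum_{i\in I}c_i\,\sigma^ih\Big)\ge\lambda+\gamma^*.$$

Let $r=\min I$. Apply Lemma 2, at the point $1$, to
$$\frac1{c_rh}\Big(G[b]+\sum_{i\in I}c_i\,\sigma^i(h)\,X_{i-r}\Big).$$
Its linear coefficients are units, and its value at $1$ has valuation at least $\gamma^*-\gamma>0$. We obtain a root $z$ with $v(z-1)\ge\gamma^*-\gamma$.

The element $\zeta=z\,\sigma^rh$ lies in $O$ and satisfies $G[b]+\sum_{i\in I} c_i\sigma^{i-r}\zeta=0$. After division by $c_{\max I}$, Lemma 1 shows that $\zeta$ is good. Moreover $v(\sigma^ry-\sigma^rb-\zeta)\ge\gamma^*$. So the supremum is attained.

*Step 2: every inexact approximation can be improved.* Let $h=\sigma^sw-b\ne0$ with $b$ good, and consider the unit $e=\sigma h/h$. The residue field has finite transcendence degree over $k$. Let $l$ be minimal such that the residues of $e,\dots,\sigma^le$ satisfy an algebraic relation over $k$, and let $G$ be the irreducible relation.

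By minimality and the injectivity of $\sigma$ on the residue field, $G$ involves both $X_0$ and $X_l$. It generates the ideal of relations, and the characteristic is zero, so $\partial_0G[e]$ and $\partial_lG[e]$ are units. Lemma 2 and Lemma 1(3) give a good $e'\equiv e\pmod{\mathfrak m}$.

Apply Lemma 2 to $eX_1-e'X_0$ at the point $1$. This gives $z\equiv1\pmod{\mathfrak m}$ with $\sigma(hz)=e'hz$. By Lemma 1(3), $hz$ is good. Since $v(h-hz)>v(h)$, the good element $b+hz$ is a strictly better approximation.

The two steps contradict each other, so $\gamma^*=\infty$. By Lemma 3 some $\sigma^sw$ is good, and hence $w$ is good.

For $f$ as in the statement, $fw$ is a linear combination of the $\sigma^iw$, so it is good. By Lemma 1(1) and (7), the elements $T^jf/f=\sigma^j(fw)/(fw)$ lie in a single $B_{\mathfrak p}$. They are slow in $K$. By Property 1 they are slow in $B[1/h]$ for some $h\notin\mathfrak p$, and this model is contained in $O_v$. ∎

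### Arbitrary rank: proof of Property 5

If $v$ is trivial, apply Property 1. Otherwise $v$ has finite positive rank, so it has a coarsening $v_1$ of rank one. The valuation $v_1$ is stable.

Let $M$ be the span of the $u_j$, and let $f\in M$ be nonzero. By Property 4, the $v_1$-residues of $T^jf/f$ form a slow sequence. They generate a finitely generated, $\sigma$-stable field. Its transcendence degree is less than $n$, because $v_1$ is nontrivial.

By Property 1, this field and the residue of $Tf/f$ define a slow system. It is finite by hypothesis. So some nonzero $\varphi\in k[Y]$ satisfies
$$v_1(\varphi(T)f)>v_1(f). \tag{8}$$

By Property 4 with $f=1$, the space $M$ lies in a Noetherian local ring $R$ dominated by $O_{v_1}$. For each real $\gamma$, the ideal $\{f\in R:v_1(f)\ge\gamma\}$ contains a power of the maximal ideal, so it has finite colength. Hence $v_1$ takes only finitely many values below $\gamma$ on $M$.

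Starting from $f=1$ and repeating (8), we therefore find a nonzero $\varphi$ with
$$v_1(\varphi(T)1)>v_1(\partial_mF(\mathbf u)).$$
Since $T$ preserves $v_1$, we may assume $\varphi(0)\ne0$. The same strict inequality holds for $v$.

Now work with enlargements for $v$. There,
$$v(\varphi(\sigma)w)>v(\partial_mF[w])\ge0 .$$
Lemma 2 gives $b$ with $\varphi(\sigma)b=0$ and $v(w-b)>v(\partial_mF[w])$. The element $b$ is good by Lemma 1(3), so $w$ is good by Lemma 3. By Lemma 1(1) and (7), all the $u_j=\sigma^jw/w$ lie in a single $B_{\mathfrak p}$. Property 1 completes the proof. ∎

### Loops with division: proof of Theorem 2

We may assume that $k$ is algebraically closed. Put $d_j=\deg g^j$. The topological degree of $g^j$ is at most $d_j^{\,n}$, so $g$ is birational.

Let $\sigma$ be the induced automorphism of $K=k(x_1,\dots,x_n)$, and put $x_0=1$. Write $\sigma^jx_l=P_{j,l}/P_{j,0}$, where $P_{j,0},\dots,P_{j,n}$ have no common factor and have degree at most $d_j$.

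*Divisors.* This step follows [13]. Let $S$ be the set of valuations of $K$ given by irreducible polynomials. A hypersurface contracted by $g^j$ lies in its Jacobian locus. So at most $(n+1)d_j+1$ elements $v\in S$ have $v\circ\sigma^j\notin S$.

Apply this to $g$ and to $g^{-1}$. Along the orbits of $v\mapsto v\circ\sigma$, membership in $S$ changes only finitely many times in total. No orbit can lie in $S$ in the distant past and outside $S$ in the distant future, since it would contribute $j-O(1)$ to the count above.

Let $S^+$ consist of the $v\in S$ with $v\circ\sigma^j\in S$ for all large $j$. It follows that $S\setminus S^+$ is finite. Let $h_1,\dots,h_s$ be the corresponding polynomials. It also follows that the union of the forward orbits of $S^+$ is $S^+\sqcup\Sigma$, with $\Sigma$ finite and disjoint from $S$.

Take divisors to be finitely supported integer functions on $S^+\sqcup\Sigma$, with $(\sigma D)(v)=D(v\circ\sigma)$. Their group modulo principal divisors is generated by $\Sigma$. Put $D(v)=-\min_lv(x_l)$. Then
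$$(\sigma^jD-\operatorname{div}P_{j,0})(v)=-\min_lv(P_{j,l}). \tag{9}$$
This vanishes on $S^+$. It is $O(d_j)$ on $\Sigma$, because each element of $\Sigma$ is an element of $S$ composed with a fixed power of $\sigma$.

The classes of $\sigma^jD$ thus form an orbit of size $o(j)$ under an endomorphism of a finitely generated abelian group. By the Jordan form such an orbit is bounded, hence finite. So there are $i\ge0$, $N\ge1$ and $a\in K^*$ with
$$\sigma^{i+N}D=\sigma^iD+\operatorname{div}a .$$
We may replace $N$ by any multiple, changing $a$ accordingly.

Put $T=a\sigma^N$. Then $\operatorname{div}T^j1=\sigma^{i+Nj}D-\sigma^iD$. By (9),
$$T^j(\sigma^ix_l)=c_j\,h^{\kappa_j}\,\frac{P_{i+Nj,\,l}}{P_{i,0}}\qquad(0\le l\le n), \tag{10}$$
with $c_j\in k^*$, $\kappa_j\in\mathbb Z^s$ and $h^\kappa=\prod_r h_r^{\kappa(r)}$. Also $v(h^{\kappa_j})=o(j)$ for $v\in\Sigma$.

*The exponents.* Reduce modulo a prime $p$ as in the proof of Property 2. We choose the coefficient ring so that the $h_r$ stay irreducible and pairwise non-proportional. The derivation of (5) did not use slowness, so some power $\sigma^{N_0}$ satisfies its first inclusion.

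In characteristic $p$ we have $\sigma^{N_0p^e}-1=(\sigma^{N_0}-1)^{p^e}$. Hence the reduction of $\sigma^{N_0p^e}x_l-x_l$ vanishes to order at least $3p^e$ at a closed point. Its degree is $o(p^e)$, so it is zero for large $e$. We may therefore assume that $\sigma^N$ reduces to the identity.

Then $T^j1$ reduces to $\bar a^{\,j}$. Let $\kappa\in\mathbb Z^s$ list the orders of $\bar a$ along the $\bar h_r$. In (10) with $l=0$, scale the polynomials to be primitive over $\mathbb Z_p$ and reduce. This gives $\kappa_j=j\kappa+o(j)$.

Consequently $v(h^\kappa)=0$ for $v\in\Sigma$, and $\operatorname{div}h^\kappa=0$. We may thus replace $a$ by $ah^{-\kappa}$. The same computation now gives $\kappa_j=o(j)$.

The sequences (10) are now slow. By Theorem 3 they all lie in one finite-dimensional space. Their quotients $\sigma^{i+Nj}x_l$ therefore have bounded degree. Since $d_{j+r}\le d_jd_r$, the whole sequence $(d_j)$ is bounded. ∎
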